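# On the Limits of Size-Independent Stability Tests for Decomposable Systems with Two Noncommuting Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposable system that switches between two commuting symmetric patterns can be analyzed through an LPV system of the order of one agent. We study what remains when the patterns, with spectra in $[0,2]$, do not commute. The LPV test then fails, but under arbitrary switching with a nontrivial range of dwell times it has an exact replacement. For delay-free agents satisfying a generic condition, the worst growth rate of finite, periodically switched networks equals the best rate that admits size-independent overshoot, and this rate is computable. This yields size-independent delay bounds for observer-based feedback with affine closed-loop matrices. No computable replacement exists along one prescribed signal, such as the binary digits of Champernowne's number. Using MIP\*=RE, we show that no algorithm can distinguish controllers that make every network decay along this signal from controllers that make some pair of regular graphs diverge, even with a promised margin.

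## 1. Introduction

A decomposable system consists of identical linear agents coupled through a pattern matrix, typically a graph Laplacian. Its appeal is that a network of any size can often be analyzed by studying one agent; see Massioni and Verhaegen (2009).

Zakwan, Ahmed and Bajcinca (2020) carry this idea over to switching topology and output delay. Their pattern is a piecewise constant convex combination of two symmetric matrices that commute. Simultaneous diagonalization produces an LPV system, and a trajectory-based estimate gives a delay bound. They propose stochastic topology as a next step. For noncommuting patterns, sufficient conditions are given by Eichler et al. (2014). An exact criterion for distributed observers, under a different commutation hypothesis, appears in Koo et al. (2026).

In this paper, we ask how far commutativity can be relaxed without losing exactness. After showing that the LPV test can fail with two agents, we prove two results for symmetric patterns with spectra in $[0,2]$.

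1. **All switching signals.** For a generic delay-free agent and a nontrivial dwell-time range, a common decay rate for the finite networks forces, at any slightly slower rate, a common overshoot. The optimal rate is computable (Theorem 1).
2. **One switching signal.** Along a single explicit deterministic signal, the corresponding rate cannot be approximated by any algorithm, and the smallest unstable network has no computable size bound (Theorem 2 and Corollary 2). The same holds almost surely under fair coin tossing. The plant is the nonholonomic example of Zakwan et al., with zero delay.

Theorem 1 is a dimension-free form of the formula of Berger and Wang (1992). That formula fails for general operators (Rosenthal and Sołtysiak, 1995). Its extension by Shulman and Turovskii (2000) relies on compactness, which is absent here. Instead, we close a growing trajectory into a periodic one by attaching a few agents to the network.

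Earlier undecidability results for switched systems concern one system of known order. They either have no margin (Blondel and Tsitsiklis, 2000; arXiv:2612.44214) or use singular matrices with a vanishing product (Tsitsiklis and Blondel, 1997). Theorem 2 borrows two ideas: (i) maximal traces of matrix polynomials are uncomputable (Ji et al., 2020; Goldbring and Hart, 2020), and (ii) random rotations drive the top Lyapunov exponent toward a normalized trace (Arnold et al., 1983). We prove a form of (ii) that is uniform in the dimension, and build a controller that evaluates the polynomial without being told which pattern is active.

Section 2 sets up the model. Section 3 treats arbitrary switching, Section 4 treats a prescribed signal, and Section 5 concludes. Technical lemmas and the remaining proofs are in the appendices.

We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. The spectral radius is $\operatorname{spr}$, the trace divided by the dimension is $\operatorname{ntr}$, and $[X,Y]=XY-YX$. A contraction has norm at most one. Constants $C$ may change from line to line, but never depend on the number of agents, the patterns or the signal.

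## 2. Modeling of Decomposable Systems with Two Patterns

An *agent* is a pair $(A,B)$ of real $n\times n$ matrices. Put $F(X)=I\otimes A+X\otimes B$ and consider
$$
\dot x=F(\mathcal P(t))x,\qquad \mathcal P(t)=\sigma(t)P_1+(1-\sigma(t))P_2, \tag{1}
$$
with transition matrix $\Phi(t,s)$. Fix rational numbers $0<\underline\delta<\overline\delta$.

**Definition 1.** A *network* is a pair $P=(P_1,P_2)$ of real symmetric $N\times N$ matrices with spectra in $[0,2]$, for some $N$. A *signal* $\sigma$ takes values in $[0,1]$ and is constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\in[\underline\delta,\overline\delta]$. A *word* $w$ is a finite sequence of such constant pieces. Its duration is $T_w$ and its transition matrix is $\Phi_w$. □

**Definition 2.** Let
$$
\gamma(P,\sigma)=\limsup_{t\to\infty}\tfrac1t\log|\Phi(t,0)|,\qquad
\gamma_\sigma=\sup_P\gamma(P,\sigma),\qquad
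\gamma_{\rm all}=\sup_\sigma\gamma_\sigma .
$$
Let $\varphi(t)$ be the supremum of $|\Phi(s+t,s)|$ over all networks, signals and $s\ge0$, and put
$$
\gamma_{\rm per}=\sup_{P,\,T_w>0}\tfrac1{T_w}\log\operatorname{spr}\Phi_w,\qquad
\gamma_{\rm u}=\lim_{t\to\infty}\tfrac1t\log\varphi(t).\qquad □
$$

Since $\varphi$ is submultiplicative, the limit exists and is an infimum. Clearly $\gamma_{\rm per}\le\gamma_{\rm all}\le\gamma_{\rm u}$. The condition $\gamma_{\rm all}<0$ lets the overshoot depend on the network, whereas $\gamma_{\rm u}<0$ does not.

Commuting networks split into networks with $N=1$. In general, these do not decide stability.

**Proposition 1.** *There is an agent such that $\dot\omega=(A+\rho(t)B)\omega$ is uniformly exponentially stable over all piecewise continuous $\rho(t)\in[0,2]$, while a network with $N=2$ is exponentially unstable under periodic switching.*

The proof is in Appendix B.

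## 3. Output Feedback under Arbitrary Switching

Over $\mathbb C$, bring $A$ and $B$ to a common block triangular form whose diagonal pairs have no nontrivial common invariant subspace.

**Assumption 1.** For every diagonal block of size at least two, the characteristic polynomial of that block of $A+\rho B$ depends on $\rho$. □

**Remark 1.** The assumption holds if no number is an eigenvalue of $A+\rho B$ for all $\rho$. In particular, it holds if $B$ is invertible. □

**Theorem 1.** *Under Assumption 1,*
$$\gamma_{\rm per}=\gamma_{\rm all}=\gamma_{\rm u}.$$
*For rational agents satisfying Assumption 1, an algorithm computes this number to any prescribed accuracy.*

*Proof.* Write $P_j=I+X_j$ and absorb $B$ into $A$, so that the patterns become symmetric contractions $X_j$. Shift $A$ so that $\gamma_{\rm per}=0$. Suppose that $g:=\gamma_{\rm u}>0$.

By variation of constants, some diagonal block has the same rate $g$. Replace $(A,B)$ by that complex block. A scalar block has $g\le\operatorname{Re}A+|\operatorname{Re}B|$, and this is nonpositive because the constant patterns $\pm1$ are allowed. Hence $n\ge2$ and $B\ne0$. By Burnside's theorem, $A$ and $B$ generate $\mathbb C^{n\times n}$.

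**Step 1: nonsymmetric perturbations.** The bound $\operatorname{spr}\Phi_w\le1$ extends to Hermitian contractions, since the pair $X_j\oplus\overline{X_j}$ is unitarily equivalent to a real one.

Let $C_0=2(|A|+3|B|)$, and fix $\beta\in(0,\frac12]$ with $C_0\beta<g$. Call a complex pair $(Y_1,Y_2)$ *close* if each $Y_j$ is within $\beta^4$ of a Hermitian contraction. Write $Y_j=Y_j'+iY_j''$ with Hermitian parts, and put
$$
Y_j(z)=\frac{1-z^2}{1+\beta^2}\,Y_j'+\frac z\beta\,Y_j''.
$$
Then $Y_j(i\beta)=Y_j$. These matrices are Hermitian contractions for $z\in[-1,1]$ and have norm at most $3$ for $|z|\le1$.

The function $z\mapsto\log\operatorname{spr}\Phi_w(Y(z))$ is subharmonic by Vesentini's theorem (see Ransford, 1995). In the upper half-disc, the arc has harmonic measure $\frac4\pi\arctan\beta\le2\beta$ at $i\beta$. The two-constants theorem therefore gives $\operatorname{spr}\Phi_w(Y)\le e^{C_0\beta T_w}$.

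By the Berger–Wang theorem, if all products from a bounded set of matrices have spectral radius at most one, there are operator norms in which the whole set has norm at most $1+\epsilon$, for every $\epsilon>0$. Apply this to the one-piece words, each scaled by $e^{-C_0\beta T_w}$. For every close pair and every finite combination of words, we obtain
$$
\operatorname{spr}\Big(\sum_wc_w\Phi_w(Y)\Big)\le\sum_w|c_w|e^{C_0\beta T_w}. \tag{2}
$$
Call the right side the *weight* of the combination. The empty word is allowed, and weights are submultiplicative.

**Step 2: two useful combinations.** Take $m+1$ equally spaced nodes $\delta_k$ spanning $[\underline\delta,\overline\delta]$. Let $c_k$ be the derivative at zero of the $k$-th Lagrange polynomial. The product formula for these polynomials gives $\sum|c_k|\le C^m$. The rule $f\mapsto\sum c_kf(\delta_k)$ equals $f'(0)$ in degrees up to $m$. Hence, for close pairs,
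$$
\Big|\sum_kc_ke^{\delta_kF(Y_j)}-F(Y_j)\Big|\le C^m/m!. \tag{3}
$$

Next, let $\chi$ be the characteristic polynomial of $e^{\overline\delta A}$, and put
$$
U(\lambda)=\chi\big(e^{\overline\delta(A+\lambda B)}\big),\qquad r_0=\max_{\lambda\in[-1,1]}\operatorname{spr}U(\lambda).
$$
We have $r_0>0$. Otherwise the eigenvalues of $A+\lambda B$ would stay in a discrete set, contradicting Assumption 1.

Let $\mu_0$ be an eigenvalue of $U(\lambda_0)$ of modulus $r_0$, with $\lambda_0\in[-1,1]$. Since $U(0)=0$, the entire function $\det(\mu_0I-U(\lambda))$ is not identically zero. By Rouché's theorem, there is a complex $\nu$ with $|\nu-\lambda_0|\le\beta^4/2$ such that $U(\nu)$ has an eigenvalue $\mu$ with $|\mu|>r_0$. Its spectral projection $\Pi\neq0$ commutes with $A_\nu=A+\nu B$.

There is a polynomial $\psi$ such that
$$
\psi(U(\nu))=\Pi,\qquad |\psi(U(\lambda))|\le\tfrac12\quad(-1\le\lambda\le1). \tag{4}
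$$
Indeed, take $\psi(s)=s^k\psi_k(s)$. Here $\psi_k$ has degree less than $n$ and is the Hermite interpolant, on the spectrum of $U(\nu)$, of the function equal to $s^{-k}$ near $\mu$ and to zero near the other eigenvalues. Its coefficients are $O(k^n|\mu|^{-k})$. For $r_0<r<|\mu|$, Cauchy's formula gives $|U(\lambda)^k|\le Cr^k$ on $[-1,1]$. A large $k$ gives (4).

**Step 3: detecting a large matrix by a trace.** A *loop* is a product
$$L=BS_1BS_2\cdots BS_\ell B$$
in which one marked factor $S_{i_0}$ has the form $A_\nu^j\Pi$, and the other factors are powers of $A$.

Some loop is nonzero. Indeed, irreducibility gives $\bigcap_j\ker BA_\nu^j=0$ and $\sum_j\operatorname{ran}A_\nu^jB=\mathbb C^n$. If all $BA_\nu^j\Pi B$ vanished, these would give first $\Pi B=0$ and then $\Pi=0$. The matrices $A^kLA^{k'}$ thus span a nonzero two-sided ideal, which is all of $\mathbb C^{n\times n}$.

Put $F_2=F(X_2)$. We claim that there are $c>0$ and a finite list of triples $(r,L,r')$, independent of the network, with the following property. For every $Nn\times Nn$ matrix $\Phi$, some triple in the list and some vectors with $|u|,|v|\le1$ satisfy
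$$
\big|\operatorname{tr}\big(\Phi\,F_2^{\,r}(uv^*\otimes L)F_2^{\,r'}\big)\big|\ge c|\Phi|. \tag{5}
$$
To see this, note that $|\operatorname{tr}(\Phi(uv^*\otimes E))|\ge|\Phi|/n$ for some matrix unit $E$ and unit vectors $u,v$. Expand each matrix unit, once and for all, in the matrices $A^kLA^{k'}$. Then use
$$
I\otimes A^k=F_2^k-\sum_{r<k}F_2^{\,r}\,(X_2\otimes BA^{k-1-r})
$$
on the left, and its mirror image on the right. Each resulting term has the form in (5), possibly with $X_2u$ or $X_2v$ in place of $u$ or $v$. The claim follows.

**Step 4: closing the trajectory.** Fix $\epsilon>0$. Incomplete pieces of a signal cost only a bounded factor. Hence there are networks and words $w$, with $T=T_w$ arbitrarily large, such that $|\Phi_w|\ge e^{(g-\epsilon)T}$. Apply (5) to $\Phi_w$, and pass to a subsequence on which the triple is fixed.

Add $\ell$ agents, with coordinate vectors $e_1,\dots,e_\ell$. Put $\kappa=e^{-3\epsilon T}$, $\Delta=\nu e_{i_0}e_{i_0}^*$, and
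$$
Y_2=X_2\oplus\Delta,\qquad
Y_1=(X_1\oplus\Delta)+\kappa\Big(ue_1^*+\sum_{k<\ell}e_ke_{k+1}^*+e_\ell v^*\Big).
$$
For large $T$, this pair is close.

Let $\widetilde\Pi=e_{i_0}e_{i_0}^*\otimes\Pi$. In the product $L$, replace $B$ by $F(Y_1)-F(Y_2)$, replace $A$ and $A_\nu$ by $F(Y_2)$, and replace $\Pi$ by $\widetilde\Pi$. Multiply on the left by $F(Y_2)^r$ and on the right by $F(Y_2)^{r'}$, and call the result $\Lambda$. Reading outward from $\widetilde\Pi$, each difference factor moves one step along the new path. Therefore
$$
\Lambda=\kappa^{\ell+1}\,F_2^{\,r}(uv^*\otimes L)F_2^{\,r'}\oplus0.
$$

By (4) and the spectral theorem, the $m$-th power of $\psi(\chi(e^{\overline\delta F(Y_2)}))$ is within $2^{-m}$ of $\widetilde\Pi$. Together with (3), this gives a combination of words $\widehat\Lambda$ of weight at most $C_1^m$, with $|\widehat\Lambda-\Lambda|\le C2^{-m}$. The constant $C_1$ does not depend on $\epsilon$. Take $m=\lceil(\ell+2)\log_2(1/\kappa)\rceil$.

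Without the coupling term in $Y_1$, all transition matrices over time $t$ are bounded by $Ce^{(g+\epsilon)t}$. For the new agents, this follows from Step 1 and $C_0\beta<g$. Variation of constants shows that the coupling changes the transition matrix of $w$ by at most
$$C\kappa Te^{(g+\epsilon)T}=o(|\Phi_w|).$$
Also $|\Phi_w(Y)|\le Ce^{2\epsilon T}|\Phi_w|$. Consequently,
$$
\frac{\Phi_w(Y)\widehat\Lambda}{\kappa^{\ell+1}|\Phi_w|}
=\frac{\Phi_wF_2^{\,r}(uv^*\otimes L)F_2^{\,r'}}{|\Phi_w|}\oplus0+o(1).
$$
The main term has rank at most $n$, bounded norm, and trace of modulus at least $c$. By Lemma 1, the left side has spectral radius at least some $c'>0$ for large $T$. Now (2) yields
$$
c'\kappa^{\ell+1}e^{(g-\epsilon)T}\le C_1^me^{C_0\beta T}.
$$
Letting $T\to\infty$ and then $\epsilon\to0$ gives $g\le C_0\beta$, a contradiction. The three rates are equal.

**Step 5: computability.** Enumerating rational networks and words approximates $\gamma_{\rm per}$ from below. To approximate $\gamma_{\rm u}$ from above, it suffices to compute $\varphi(t)$ for integer $t$. We use a standard compression argument; compare Fritz et al. (2014).

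Truncate the Peano–Baker series at order $k$. The error is at most $\sum_{j>k}(Ct)^j/j!$. For a vector $x=\sum_{j\le n}x_j\otimes e_j$, compress $P_1,P_2$ to the span of all products of at most $k$ patterns applied to the $x_j$. This gives a network with $N\le n2^{k+1}$ on which the truncated series acts on $x$ as before.

The signal has at most $t/\underline\delta+2$ pieces on the interval. It thus remains to maximize an explicit Lipschitz function over an explicit compact set, which can be done on a grid. ∎

We now return to the design of Zakwan et al. (2020). The plant matrices $\mathcal A,\mathcal B,\mathcal C$ and the gains $\mathcal K,\mathcal L$ are affine in $\rho$. Evaluated at $\mathcal P(t)$, they give the closed loop
$$
\dot x=\mathcal Ax+\mathcal B\mathcal K\hat x,\qquad
\dot{\hat x}=(\mathcal A+\mathcal B\mathcal K)\hat x+\mathcal L\mathcal C\,[\hat x-x(t-\tau(t))]. \tag{6}
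$$

**Corollary 1.** *Let the data be rational. Suppose that $\mathcal M=\mathcal A+\mathcal B\mathcal K$ and $\mathcal N=\mathcal A+\mathcal L\mathcal C$ are affine in $\rho$, satisfy Assumption 1, and have $\gamma_{\rm per}<0$. Then one can compute $\bar\tau>0$ such that (6) is exponentially stable, with the same constants, for all networks, all signals and all piecewise continuous delays $\tau(t)\in[0,\bar\tau]$.*

*Proof.* By Theorem 1, we can compute $T$ and $a<1$ with $\varphi(T)\le a$ for both $\mathcal M$ and $\mathcal N$. Let $b$ bound $\int_0^T\varphi$ for both. Let $s_1,s_2,s_3$ bound $|\mathcal B\mathcal K|,|\mathcal L\mathcal C|,|\mathcal M|$ on $[0,2]$. By the spectral theorem, these bounds hold on every network.

We follow the proof of Theorem 3 of Zakwan et al. By variation of constants, for $t\ge T+\bar\tau$, the vector $(|x(t)|,|\hat x(t)-x(t)|)^\top$ is at most
$$
\begin{pmatrix}a&bs_1\\ bs_2s_3\bar\tau&a+bs_1s_2\bar\tau\end{pmatrix}
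$$
times its componentwise supremum over $[t-T-\bar\tau,t]$. This nonnegative matrix is Schur stable for computably small $\bar\tau$, and it does not depend on the network. Iteration gives the result. ∎

## 4. Application to Nonholonomic Agents with a Prescribed Signal

With zero delay, the example of Zakwan et al. (2020) is
$$
\dot x=(W(t)\otimes J)x+(I\otimes\operatorname{diag}(1,0.6))u,\qquad y=x, \tag{7}
$$
where $W=I-\mathcal P/2$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We consider dynamic controllers all of whose matrices have the form $I\otimes K^a+\mathcal P(t)\otimes K^b$. The closed loop then has the form (1).

Fix a rational $\delta\in[\underline\delta,\overline\delta]$. Call a signal *normal* if $t_k=k\delta$, its values lie in $\{0,1\}$, and for every $m$ each binary string of length $m$ has frequency $2^{-m}$ among the consecutive disjoint blocks of $m$ values. Champernowne's sequence $1\,10\,11\,100\,101\ldots$ is normal, and so is almost every sequence of fair coin tosses (Kuipers and Niederreiter, 1974).

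**Theorem 2.** *An algorithm maps each Turing machine to a rational controller for (7) and a rational $\gamma_0>0$, such that the closed-loop agent satisfies Assumption 1 and the following hold.*

*(i) If the machine does not halt, then $\gamma(P,\sigma)\le-\gamma_0$ for every network and every normal signal.*

*(ii) If it halts, there are two connected simple regular graphs on the same vertices whose normalized Laplacians satisfy $\gamma(P,\sigma)\ge\gamma_0$ for every normal signal.*

**Remark 2.** Decay in (i) is measured from time zero. We do not claim uniformity of the overshoot in the network or in the initial time. □

### 4.1 Controller design

The input matrix in (7) is invertible and the state is measured. Thus every agent of order at least two arises as a closed loop. We may therefore design the closed loop directly, and rescale time so that $\delta=1$. Identify the plant state with $z\in\mathbb C^N$, with $J$ acting as $i$.

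On $[k,k+1)$, write
$$
W=M+s_kD,\qquad s_k=2\sigma(k)-1,\qquad S=M^2+D^2,
$$
where $M=I-(P_1+P_2)/4$ and $D=(P_2-P_1)/4$. The matrices $W,M,S$ have spectra in $[0,1]$, and $|D|\le\frac12$.

Lemma 2 turns the machine into a polynomial $p=\sum_\alpha c_\alpha\alpha$, where $\alpha$ ranges over monomials in the noncommuting letters $M,S$. Put $h=\sum|c_\alpha|$ and $H=p(M,S)$. With $\xi_\emptyset=z$, the closed loop is
$$
\begin{aligned}
\dot z&=i\eta Wz+\eta^3\textstyle\sum_\alpha c_\alpha\xi_\alpha, &
\dot\xi_{M\alpha}&=a(W\xi_\alpha-\xi_{M\alpha}),\\
\dot\xi'_\alpha&=a^{-1}(W\xi_\alpha-\xi'_\alpha), &
\dot\xi_{S\alpha}&=a(W\xi'_\alpha-\xi_{S\alpha}).
\end{aligned} \tag{8}
$$
The filters are present for $\deg\alpha<\deg p$. The parameters $a,\eta\in(0,1)$ are rational, and $T=\eta^{-3}$ is an integer.

The filters make $\xi_\alpha$ track $\alpha(M,S)z$, while the term $i\eta W$ mixes the directions of $z$. Appendix B chooses the parameters and adds a small term that ensures Assumption 1.

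### 4.2 Computational aspects

**Corollary 2.** *Fix any normal signal $\sigma$, and consider rational agents satisfying Assumption 1.*

*(a) No algorithm computes $\gamma_\sigma$ to a prescribed accuracy.*

*(b) An algorithm that accepts only agents with $\gamma_\sigma\le0$ must fail to accept some agent with $\gamma_\sigma<0$, even if it is allowed to run forever.*

*(c) For every computable $f:\mathbb N\to\mathbb N$, there is an agent, of description length $L$, that decays exponentially along $\sigma$ on all commuting networks and on all networks with $N\le f(L)$, but diverges exponentially on some pair of connected regular graphs.*

In particular, every effective hierarchy of sufficient LMI conditions for stability along $\sigma$ is incomplete.

## 5. Conclusion

For generic affine agents under arbitrary switching, commutativity is not needed for an exact, computable and size-independent stability rate. Along a normal signal, no such computation is possible. Thus an extension of the LPV approach that covers noncommuting patterns under fair random switching, with almost sure stability as its goal, must be conservative. We have not determined whether Assumption 1 can be removed from Theorem 1, nor the complexity of its algorithm.

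## Appendix A. Technical Lemmas

Lemma 1 is used for Theorem 1, and the others for Theorem 2. In Lemmas 2–4, all constants come from explicit estimates and are computable. The symbol $\mathbb E$ in Lemmas 3 and 4 denotes the average over all choices of the signs $s_k$.

**Lemma 1.** *Given $n,c,C>0$, there is $c'>0$ with the following property in every dimension. If $\operatorname{rank}Z\le n$, $|Z|\le C$, $|\operatorname{tr}Z|\ge c$ and $|E|\le c'$, then $\operatorname{spr}(Z+E)\ge c'$.*

*Proof.* The matrix $Z$ is unitarily equivalent to $Z_0\oplus0$, with $Z_0$ of size at most $2n$. It has an eigenvalue of modulus at least $c/n$. Some circle centered at zero, with radius in $[c/(2n),c/n)$, is at a distance from its spectrum bounded below in terms of $n$ and $c$. By Cramer's rule, the resolvent is uniformly bounded on that circle. For small $|E|$, no eigenvalue of $Z+tE$, $0\le t\le1$, crosses it. ∎

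A *game* has finite question and answer sets, a rational distribution $\pi(x,y)$ on pairs of questions, and a predicate $V(x,y,a,b)\in\{0,1\}$. Define
$$
\operatorname{val}_N=\max\sum\pi(x,y)V(x,y,a,b)\operatorname{tr}(\Psi^*F^x_a\Psi F^y_b).
$$
The maximum is over complex $N\times N$ matrices with $\|\Psi\|_2=1$, $F^x_a\succeq0$ and $\sum_aF^x_a\preceq I$. It is nondecreasing in $N$. It is at most the entangled value of the game: use the state $\Psi$, transpose the second player's matrices, and complete and dilate the measurements.

We use MIP\*=RE in the following form (Ji et al., 2020; see Goldbring and Hart, 2020, Theorem 3.4, and Kim et al., 2018).

**Fact.** *One can compute a game from a Turing machine so that the following hold. If the machine does not halt, then $\operatorname{val}_N\le\frac12$ for all $N$. If it halts, there are orthogonal projections $E^x_a$ of some finite size $d$, with $\sum_aE^x_a=I$, such that $\sum\pi V\operatorname{ntr}(E^x_aE^y_b)>\frac9{10}$.*

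Doubling $d$ makes the projections real.

**Lemma 2.** *From the machine one can compute a rational polynomial $p$, with $H=p(M,S)$ symmetric, such that:*

*(a) If $\operatorname{val}_N\le\frac12$, then every network of size $N$ and every Hermitian $Z$ satisfy*
$$
\operatorname{tr}(HZ^2)\le-\|Z\|_2^2+C\|Z\|_2\big(\|[M,Z]\|_2+\|[D,Z]\|_2\big).
$$

*(b) If the machine halts, some network with $|M\pm D-\frac12I|\le\frac14$ has $\operatorname{ntr}H>1$.*

*Proof.* Pad the question set to $Q=\{0,1\}^k$. Choose distinct rational nodes $\lambda_y$ and $\lambda_{x,a}$ in $[\frac38,\frac58]$. Define piecewise linear functions on $[0,1]$ by
$$
u_x(\lambda_y)=(-1)^{x\cdot y},\qquad f_a(\lambda_{x,a})=1,\qquad g(\lambda_{0,a})=1.
$$
They vanish at all other nodes and are constant beyond the extreme nodes. Let $r(t)=\max(1-128t,-1)$, and put
$$
R=r(S-M^2),\qquad G=Rg(M)R,\qquad F^x_a=u_x(M)Rf_a(M)Ru_x(M),
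$$
$$
q=\sum\pi V\,GF^x_aGF^y_b-\tfrac12G^2,\qquad p=\tfrac{15}2|Q|(q+q^\top)-I.
$$
Replace $u_x,f_a,g,r$ by their Bernstein polynomials of a common degree, so large that $p$ changes by less than $1$ in norm on every network. The degree is computable from the Lipschitz constants. The replacement preserves $|u_x|,|r|\le1$, $f_a\ge0$ and $\sum_af_a\le1$. Hence $F^x_a\succeq0$ and $\sum_aF^x_a\preceq I$.

(a) With $\Psi=GZ$, we have $\|\Psi\|_2^2=\operatorname{tr}(Z^2G^2)$ and
$$
\operatorname{tr}(Z^2GF^x_aGF^y_b)=\operatorname{tr}(\Psi^*F^x_a\Psi F^y_b)+\operatorname{tr}(ZGF^x_aG[F^y_b,Z]).
$$
The first terms, weighted by $\pi V$, sum to at most $\frac12\|\Psi\|_2^2$. The Leibniz rule bounds the commutators, which proves (a).

(b) On two copies of $\mathbb R^Q\otimes\mathbb R^d$, take
$$
M=\Big(\sum_y\lambda_y\,\chi_y\chi_y^\top\otimes I\Big)\oplus\Big(\sum_{x,a}\lambda_{x,a}\,e_xe_x^\top\otimes E^x_a\Big),\qquad D=\frac{I-\Sigma}{16}.
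$$
Here $\chi_y(x)=|Q|^{-1/2}(-1)^{x\cdot y}$, and $\Sigma$ swaps the copies. Both $|M-\frac12I|$ and $|D|$ are at most $\frac18$.

Before the Bernstein replacement, $R=\Sigma$, and $u_x(M)$ acts on the first copy as translation by $x$. The matrix $G$ projects onto $e_0\otimes\mathbb R^d$ in that copy, where $F^x_a$ acts as $E^x_a$. Thus
$$\operatorname{ntr}q>\frac{9/10-1/2}{2|Q|},$$
and $\operatorname{ntr}p>2$. The replacement loses less than $1$. ∎

**Lemma 3.** *Let $\Phi^{\rm id}$ be the transition matrix of $\dot z=(i\eta W+\eta^3H)z$ over $[0,T]$. One can compute $\eta_0>0$, independent of $N$, such that $\eta\le\eta_0$ and $\operatorname{val}_N\le\frac12$ imply*
$$
\|\mathbb E\,\Phi^{\rm id}Z\Phi^{{\rm id}*}\|_2\le\kappa_0\|Z\|_2\quad(Z\succeq0),\qquad \kappa_0=(1+2e^{-4h})^{-1/2}.
$$

*Proof.* Normalize $\|Z\|_2=1$. Let $Z_k$ be its averaged image at time $k$, and put $f_k=\|Z_k\|_2^2$. Then $f_l\le e^{4h}f_k$ for $k\le l\le T$.

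Within one step, the image $Y(t)$ of $Z_k$ satisfies
$$
\dot Y=i\eta[W,Y]+\eta^3(HY+YH),\qquad \tfrac{d}{dt}\|Y\|_2^2=4\eta^3\operatorname{tr}(HY^2).
$$
Consequently, with matrix errors measured in Frobenius norm,
$$
Y(1)=Z_k+i\eta[M+s_kD,Z_k]+O(\eta^2),\qquad
\|Y(1)\|_2^2=f_k+4\eta^3\operatorname{tr}(HZ_k^2)+O(\eta^4).
$$
The variance of $Y(1)$ is at least $\frac12\eta^2\|[D,Z_k]\|_2^2-C\eta^4$. Subtract it and sum over $k$. With $\varrho=T^{-1}\sum_{k<T}Z_k^2$, we obtain
$$
f_T+\tfrac12\eta^2\sum_{k<T}\|[D,Z_k]\|_2^2\le1+4\operatorname{tr}(H\varrho)+C\eta. \tag{9}
$$
The right side is bounded, so Cauchy–Schwarz gives $\|[D,\varrho]\|_1\le C\eta^{1/2}$. Moreover,
$$Z_{k+1}^2-Z_k^2=i\eta[M,Z_k^2]+O(\eta^2)$$
in trace norm. Summing gives $\|[M,\varrho]\|_1\le C\eta$.

We pass to square roots as in Connes (1976). The Powers–Størmer inequality states that $\|\varrho_1^{1/2}-\varrho_2^{1/2}\|_2^2\le\|\varrho_1-\varrho_2\|_1$ for $\varrho_1,\varrho_2\succeq0$. For a Hermitian contraction $X$, comparison of entries in an eigenbasis of $X$, followed by this inequality, gives
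$$
\tfrac4{\pi^2}\|[X,\varrho^{1/2}]\|_2^2\le\|[e^{iX},\varrho^{1/2}]\|_2^2\le\|e^{iX}\varrho e^{-iX}-\varrho\|_1\le\|[X,\varrho]\|_1.
$$
Lemma 2(a) now yields $\operatorname{tr}(H\varrho)\le-\operatorname{tr}\varrho+C\eta^{1/4}$. Since $\operatorname{tr}\varrho\ge e^{-4h}f_T$, inequality (9) gives
$$(1+4e^{-4h})f_T\le1+C\eta^{1/4}.\qquad ∎$$

For a function $f$ of time and of the signs, write $\langle f\rangle=T^{-1}\int_0^T\mathbb E|f(t)|\,dt$.

**Lemma 4.** *Suppose $T\ge a^{-2}$. Let $\Phi$ be the transition matrix of (8) over $[0,T]$ in the coordinates $(z,\eta\xi)$, where $\xi$ collects the filter states. There is a matrix function $\widehat H(t)$ such that*
$$
|\widehat H(t)|\le h,\qquad\langle\widehat H-H\rangle\le3h\sqrt a\deg p,\qquad|\Phi-\Phi^0\oplus0|\le C_a\eta,
$$
*where $\Phi^0$ is the transition matrix of $\dot z=(i\eta W+\widehat H/T)z$. The first and last bounds hold for all signs. Every common invariant subspace of $P_1,P_2$ is invariant under $\widehat H(t)$.*

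*Proof.* Write the filters as $\dot\xi=\mathsf F(t)\xi+\mathsf G(t)z$. Their triangular structure bounds their transition matrix over time $t$ by $C_ae^{-at/2}$. Let $\dot\Gamma=\mathsf F\Gamma+\mathsf G$ with $\Gamma(0)=0$. Put $\Gamma_\emptyset=I$ and $\widehat H=\sum c_\alpha\Gamma_\alpha$. The assertion about invariant subspaces is immediate.

Let $(\mathcal F_af)(t)=\int_0^tae^{-a(t-r)}f(r)\,dr$. Then
$$
\Gamma_{M\alpha}=\mathcal F_a(W\Gamma_\alpha),\qquad\Gamma_{S\alpha}=\mathcal F_a\big(W\mathcal F_{1/a}(W\Gamma_\alpha)\big).
$$
Filtering and multiplication by $W$ are contractions both in the supremum norm and in $\langle\cdot\rangle$. In particular, $|\Gamma_\alpha|\le1$.

The filter $\mathcal F_a$ assigns the signs weights that are at most $a$ and sum to at most one. The filtered sign therefore has mean square at most $a$. Since $W^2=S+s_k(MD+DM)$,
$$
\langle\mathcal F_aW-M\rangle,\ \langle\mathcal F_a(W^2)-S\rangle\le\sqrt a+\frac1{aT}.
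$$
Each jump of $W$, including its initial value, has norm at most one, so $\langle\mathcal F_{1/a}W-W\rangle\le a$. Induction gives $\langle\Gamma_\alpha-\alpha(M,S)\rangle\le3\sqrt a\deg\alpha$. This proves the first two bounds.

For the third, let constants depend on $a$, and put $\bar z=\sup_{[0,T]}|z|$. We have
$$|\xi(t)|\le C\sup_{[0,t]}|z|+Ce^{-at/2}|\xi(0)|.$$
Since $i\eta W$ is skew-Hermitian, Gronwall's inequality gives $\bar z\le C(|z(0)|+|\xi(0)|/T)$. Also $|\dot z|\le C\eta\bar z+Ce^{-at/2}|\xi(0)|/T$.

The error $e=\xi-\Gamma z$ satisfies $\dot e=\mathsf Fe-\Gamma\dot z$. Hence
$$|e(t)|\le C\eta\bar z+Ce^{-at/4}|\xi(0)|.$$
As $\dot z=(i\eta W+\widehat H/T)z+O(|e|/T)$, it follows that
$$
|z(T)-\Phi^0z(0)|\le C\big(\eta|z(0)|+\eta^3|\xi(0)|\big),\qquad
|\xi(T)|\le C\big(|z(0)|+\eta^3|\xi(0)|\big).
$$
Scaling $\xi$ by $\eta$ finishes the proof. ∎

**Lemma 5.** *Let $X_1,X_2$ be real symmetric $d\times d$ contractions, $d\ge2$. There are two connected simple regular graphs on the same vertices whose normalized adjacency matrices have a common invariant subspace on which, in an orthonormal basis, they are as close as desired to $X_1/2$ and $X_2/2$.*

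*Proof.* Let $\zeta$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Partition the sphere into $m$ cells $C_i$ of equal measure, with diameters tending to zero as $m\to\infty$. Let the rows of $V_0$ be the means of $\zeta$ on the cells. Then $\mathbf 1^\top V_0=0$ and $V_0^\top V_0/m\to I$. Put $V=V_0(V_0^\top V_0/m)^{-1/2}$.

For $X\in\{X_1,X_2\}$, choose a random symmetric orthogonal matrix $O$ with mean $X$, independent of $\zeta$, by taking random signs in an eigenbasis. The matrix
$$\Omega_{ij}=m\Pr(\zeta\in C_i,\ O\zeta\in C_j)$$
is symmetric and stochastic. The rows of $E=VX-\Omega V$ tend to zero uniformly. Also, $V^\top E$ is symmetric and $\mathbf 1^\top E=0$. Therefore
$$
\Omega'=\tfrac1m(EV^\top+VE^\top)-\tfrac1{m^2}V(V^\top E)V^\top
$$
is symmetric, has entries $o(1/m)$, and satisfies $\Omega'V=E$ and $\Omega'\mathbf 1=0$. For large $m$, the matrix $\frac12(\Omega+\Omega'+\mathbf 1\mathbf 1^\top/m)$ is symmetric, stochastic and entrywise positive. It maps $V$ to $VX/2$.

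Conjugate both resulting matrices by a small rotation that fixes $\mathbf 1$ and makes $\operatorname{ran}V$ a rational subspace. Symmetry, unit row sums and invariance of that subspace are rational affine conditions. We can thus perturb the matrices to have positive rational entries $k_{ij}/q$, with a common denominator, while keeping these conditions.

For each matrix, join $(i,\alpha)$ to $(j,\alpha')$ in $\{1,\dots,m\}\times\mathbb Z_{2q+1}$ when $\alpha-\alpha'\in\{\pm1,\dots,\pm k_{ij}\}$. The graph is simple, connected and $2q$-regular. On functions of $i$ alone, its normalized adjacency matrix acts as $(k_{ij}/q)$. ∎

## Appendix B. Proofs of the Remaining Results

*Proof of Proposition 1.* Put $X=\mathcal P-I$ and consider the complex system
$$
\begin{gathered}
\dot\xi_1=-\xi_1+Xz,\qquad \dot\xi_2=-2\xi_2+Xz,\\
\dot\xi_3=-\xi_3+X\xi_2,\qquad \dot\xi_4=-2\xi_4+X\xi_1,\qquad
\dot z=i\epsilon X(\xi_3-\xi_4).
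\end{gathered}
$$
It defines a real agent of order ten. Write the filters as $\dot\xi=\mathsf F\xi+\mathsf Gz$. Let $\Gamma$ be a uniformly bounded real solution of $\dot\Gamma=\mathsf F\Gamma+\mathsf G$, periodic when $X$ is periodic. With $e=\xi-\Gamma z$,
$$
\dot z=i\epsilon K(t)z+O(\epsilon)e,\qquad\dot e=\mathsf Fe+O(\epsilon)z+O(\epsilon)e.
$$
Here $K=X\mathcal G_1(X\mathcal G_2X)-X\mathcal G_2(X\mathcal G_1X)$ is real, and $\mathcal G_j=(d/dt+j)^{-1}$.

For scalar $X$, the term $i\epsilon Kz$ does not change $|z|$. After a fixed diagonal scaling of $e$, and for small $\epsilon$,
$$
\tfrac d{dt}|z|\le C\epsilon|e|,\qquad \tfrac d{dt}|e|\le-\tfrac14|e|+C\epsilon|z|.
$$
Thus $|z|+4C\epsilon|e|$ grows at rate $O(\epsilon^2)$, uniformly over scalar parameters.

For $N=2$, take $X=X_0+s(t)X_1$, where
$$
X_0=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad X_1=\tfrac12\begin{pmatrix}1&0\\0&0\end{pmatrix},
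$$
and $s$ alternates between $\pm1$ with dwell time $\overline\delta$. Terms odd in $s$ have mean zero. Expanding shows that the mean of $K$ is $(c_2-c_1/2)[X_0,X_1^2]$, where $c_j$ is the mean of $s\,\mathcal G_js$.

By Parseval's identity, $c_j=\sum_k|\hat s_k|^2j/(j^2+\omega_k^2)$, where $\omega_k\ne0$ are the frequencies of $s$. Hence $c_2>c_1/2$. The mean of $iK$ is therefore Hermitian, traceless and nonzero, so it has a positive eigenvalue. First-order perturbation of the semisimple Floquet multiplier $1$ gives a growth rate at least $c\epsilon$, with $c>0$.

Subtracting $\epsilon^{3/2}I$ from $A$, for small $\epsilon$, proves the proposition. ∎

*Proof of Theorem 2.* Compute $p$ and $h$ by Lemma 2. Choose rational $\theta>0$ and $\kappa<1$ such that
$$
2\theta e^h\le\tfrac18,\qquad\kappa_0+(2e^h+1)(e^h+1)\theta\le\kappa.
$$
Using Lemma 4, choose $a$ and then $\eta\le\eta_0$ so that $\langle\widehat H-H\rangle\le\theta$ and $|\Phi-\Phi^0\oplus0|\le\theta/2$.

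Add $\vartheta I$ to the coupling matrix $B$ of the closed-loop agent. Choose the rational $\vartheta$ so that $B+\vartheta I$ is invertible and $\Phi$ changes by at most $\theta/2$. Gronwall's inequality on $[0,T]$ makes this choice effective and independent of the network. Assumption 1 now holds, and
$$
|\Phi-\Phi^0\oplus0|\le\theta,\qquad\mathbb E|\Phi^0-\Phi^{\rm id}|\le e^h\theta. \tag{10}
$$
The second bound follows by variation of constants. The matrices $\Phi^0$, $(\Phi^0)^{-1}$ and $\Phi^{\rm id}$ have norm at most $e^h$. Set $\gamma_0=(1-\kappa)/(2T)$.

(i) We use only that $\operatorname{val}_N\le\frac12$. Lemma 3 and (10) give
$$\|\mathbb E\,\Phi Z\Phi^*\|_2\le\kappa\|Z\|_2\qquad(Z\succeq0).$$
Let $n'$ be the complex dimension of the network state. Iterating from $Z=I$ over $m$ windows of length $T$ gives $\mathbb E|\Phi(mT,0)|^2\le n'\kappa^m$. By Jensen's inequality,
$$
\mathbb E\log|\Phi(mT,0)|\le\tfrac12(\log n'+m\log\kappa).
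$$
Along a normal signal, the disjoint blocks of length $mT$ are equidistributed. Submultiplicativity therefore gives
$$
\gamma(P,\sigma)\le\frac{\log n'+m\log\kappa}{2mT}.
$$
Letting $m\to\infty$ proves (i).

(ii) Take the network of Lemma 2(b), and apply Lemma 5 to $4(M\pm D)-2I$. For a normalized Laplacian, $W$ is the average of $I$ and the normalized adjacency matrix. We thus obtain two graphs with a common invariant subspace on which $\operatorname{ntr}H>1$. Restrict every component of the state to the complexification of this subspace, and let $d$ be its dimension.

If $|L|\le1$, one window maps $(z,Lz)$ to $(Yz,Y'z)$, where $|Y-\Phi^0|\le2\theta$ and $|Y'|\le2\theta$. Since $2\theta e^h\le\frac18$, the matrix $Y$ is invertible and $|Y'Y^{-1}|\le1$. The image is again a graph of the same kind. Liouville's formula gives
$$
\tfrac1d\log|\det Y|\ge\tfrac1d\log|\det\Phi^0|+\log\tfrac78
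\ge\tfrac34-\tfrac1T\int_0^T|\widehat H(t)-H|\,dt.
$$
The last expression depends only on the signs in the window. Its average over those signs is at least $\frac34-\theta\ge\frac12$.

Start from $L=0$ and apply this to successive windows, restarting $\widehat H$ in each. By normality,
$$
\liminf_{m\to\infty}\tfrac1m\log|Y_m\cdots Y_1|
\ge\liminf_{m\to\infty}\tfrac1{md}\sum_{j\le m}\log|\det Y_j|\ge\tfrac12.
$$
Hence $\gamma(P,\sigma)\ge1/(2T)\ge\gamma_0$. ∎

*Proof of Corollary 2.* An approximation of $\gamma_\sigma$ within $\gamma_0/2$ would decide halting, which proves (a). An algorithm contradicting (b) would accept exactly the nonhalting machines, whose set is not recursively enumerable.

For (c), let $L$ be the description length of the agent produced from a machine. The statement $\operatorname{val}_{f(L)}\le\frac12$ is decidable by Tarski's theorem, and it holds for every nonhalting machine. It must also hold for some halting machine, since otherwise it would decide halting.

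For that machine, the proof of Theorem 2(i) gives decay on every network with $N\le f(L)$. This includes $N=1$, and hence all commuting networks by simultaneous diagonalization. Theorem 2(ii) supplies the diverging pair of graphs. ∎
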